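# Minimum-Delay Embedding of Functions for In-Network Computation: Approximation Threshold and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computation graph with $p$ vertices is to be placed on a weighted network with $n$ nodes so that its output reaches a sink as early as possible. We use the model of Vyavahare, Limaye and Manjunath, in which processing times may depend on the node, operations are not replicated, and there is no contention. They stated an inapproximability factor of $100/99$. We determine the approximation threshold as a function of $p$, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$.

For every integer $k\ge1$ we give a deterministic algorithm with ratio $\max\{1,p/k\}$, whose running time is $(np)^{O(k)}$ times a polynomial in the input length. Unless $\mathrm{FPT}=\mathrm{W}[1]$, a computable ratio $\rho(p)\ge1$ is attainable in polynomial time if and only if $\inf_p\rho(p)/p>0$. Assuming only $\mathrm P\ne\mathrm{NP}$, the ratio $(p+n)^{1-\varepsilon}$ is unattainable for every fixed $\varepsilon>0$, even when the computation graph has four layers and the network is a tree with three leaves. We also treat two-node networks and computation graphs of bounded depth or bounded treewidth.

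## I. Introduction

### A. Background

When the inputs of a function are stored at different nodes of a network, the intermediate operations need not all be performed at the node that wants the answer. Choosing where to perform them is a basic problem in sensor networks, distributed query processing and computation offloading. The function is described by a directed acyclic graph (DAG) of operations, and a placement of this graph on the network is called an embedding.

Suppose, for example, that a filtered sensor reading is used by two later operations. The best location for the filter depends on where both of them run, and their locations depend on their other operands. If every operation has only one consumer, the computation graph is a tree and dynamic programming resolves these dependencies. We ask how much is lost when operands are shared.

Vyavahare, Limaye and Manjunath [1] formulated two objectives. **MinCost** adds up all processing and communication costs, while **MinDelay** minimizes the time at which the sink has the result. Their main statements about MinDelay are NP-completeness and inapproximability below $100/99$ (see Remark 1 for a qualification). They also gave an exact algorithm for trees, and stated a $w^2$-approximation for layered graphs of width $w$.

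MinCost is the metric labeling problem, for which Kleinberg and Tardos [2] obtained a logarithmic approximation. Much less is known about MinDelay. Ait Aba, Munier Kordon and Pallez [3] proved NP-completeness for two types of unbounded resources and solved the series-parallel case in that setting. Approximation schemes for restricted task graphs, in models with additional resource constraints, appear in [4], [5]. The hardness results of Davies et al. [6] concern machines that execute one job at a time, which is a different model.

The strongest lower bound for MinDelay that we know of follows from Haney et al. [7]. They showed that minimum-stretch retraction of a weighted $N$-vertex graph to a metric is hard to approximate within $(\log N)^{1/4-\varepsilon}$, unless NP has quasi-polynomial time algorithms. That problem can be written as an instance of MinDelay. On the algorithmic side, the cost of an embedding is at least its delay and at most its delay times the number of edges of the DAG. Thus [2] gives the ratio $O(p^2\log n)$, and we know of no better published guarantee for general instances.

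### B. Organization of the Paper

We close the gap between these bounds. Section II defines the model, and Section III proves the following lower bounds.

- Unless $\mathrm P=\mathrm{NP}$, the ratio $(p+n)^{1-\varepsilon}$ is unattainable, even for four-layer computation graphs on trees with three leaves (Theorem 1).
- Unless $\mathrm{FPT}=\mathrm W[1]$, no computable ratio $o(p)$ is attainable, again for four layers (Theorem 2).
- Unless $\mathrm P=\mathrm{NP}$, the ratio $2^{(\log p)^{1-\varepsilon}}$ is unattainable on a two-node network without processing delays (Theorem 3).

Section IV attains the ratio $\max\{1,\varepsilon p\}$ in polynomial time for every fixed $\varepsilon>0$ and all instances (Theorem 4). Together with Theorem 2, this gives our main result, Corollary 1.

Sections V and VI contain two shorter results that use standard techniques. One is an $hn$-approximation for DAGs of depth $h$. The other is a fully polynomial time approximation scheme for bounded treewidth, and hence for layered graphs of bounded width. Section VII lists open questions.

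## II. Preliminaries

The network $\mathcal N=(V,E)$ is a connected undirected graph with $n$ *nodes* and nonnegative edge weights. Its shortest-path distance is $\mathtt d(a,b)$.

The computation graph $\mathcal G=(\Omega,\Gamma)$ is a DAG with $p\ge2$ *vertices*. It has one or more sources, which have no incoming edges, and one sink. Every vertex lies on a directed source–sink path, so $\mathcal G$ is connected when directions are ignored. Edge $e$ has a weight $\mathtt W_e\ge0$. Performing vertex $u$ at node $a$ takes time $\mathtt P(u,a)\ge0$, and this time is zero for sources.

All data are rational and written in binary. After scaling we may assume that they are integers. The input length is $|I|$.

**Definition 1.** Each source, and the sink, has a prescribed node. An *embedding* is a map $\mathcal E:\Omega\to V$ that respects these prescriptions. Its *delay* is

$$
d(\mathcal E)=\max_Q\sum_{e=(u,v)\in Q}\Big[\mathtt W_e\,\mathtt d(\mathcal E(u),\mathcal E(v))+\mathtt P(v,\mathcal E(v))\Big],\tag{1}
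$$

where $Q$ ranges over the directed source–sink paths. MinDelay asks for an embedding of least delay, and this least delay is denoted by $\mathrm{OPT}$.

Formula (1) is the recursive definition of [1] written out along paths. An algorithm has *ratio* $\rho$ if its output always has delay at most $\rho\cdot\mathrm{OPT}$.

**Remark 1.** Theorem 2 of [1] states its $100/99$ bound for unit weights $\mathtt W$ and unit processing delays. That special case is easy. By the triangle inequality, placing every non-source vertex at the sink's node minimizes every path sum in (1). The reduction in [1] implicitly lets a node perform only one operation at a time, which (1) does not require. We do not use that reduction. Our hard instances have non-uniform weights.

We use two standard facts.

**(F1)** Suppose that each vertex of a tree has a cost depending on its assigned node, and each edge has a cost depending on the nodes assigned to its ends. Dynamic programming finds, in polynomial time, an assignment minimizing the sum of these costs [8], or their maximum. Some vertices may have prescribed nodes.

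**(F2)** Let $F$ be a minimum spanning tree of a graph, and let $e$ be any edge of the graph. Every edge on the $F$-path between the ends of $e$ is at most as long as $e$.

## III. Hardness of Embedding

A single edge of $\mathcal G$ cannot enforce a many-to-one relation with a large gap, because two nodes that are close to a third are close to each other. We therefore spread such a relation over a long zigzag path, along which the permitted positions move one step at a time. The idea is a metric version of the path gadgets that Feder and Hell [9] used for list homomorphisms to reflexive graphs.

**Definition 2.** Let $\mathcal N$ have unit edge weights, let $L\ge2$ be an integer, and let $M\ge3$ be odd. An *$(L,M)$-wiring* consists of disjoint finite sets $X,Y$, a nonempty list $\Lambda(u)\subseteq V$ for each $u\in X\cup Y$, and a set of *wires* that touches every element of $X\cup Y$.

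A wire joins some $u\in X$ to some $v\in Y$. It carries a map $\varphi:\Lambda(u)\to\Lambda(v)$ and, for each $a\in\Lambda(u)$, a *track* $\gamma_a(0),\dots,\gamma_a(M)\in V$. The tracks satisfy the following conditions for $0\le i<M$.

1. $\gamma_a(0)=a$, $\gamma_a(M)=\varphi(a)$, and $\mathtt d(\gamma_a(i),\gamma_a(i+1))\le1$.
2. $\mathtt d(\gamma_a(i),\gamma_{a'}(i+1))\ge L$ whenever $\varphi(a)\ne\varphi(a')$.
3. $\mathtt d(\gamma_a(M-1),b)\ge L$ for all $b\in\Lambda(v)\setminus\{\varphi(a)\}$.

A *solution* chooses $f(u)\in\Lambda(u)$ for every $u\in X\cup Y$ so that $f(v)=\varphi(f(u))$ on every wire.

When $\varphi$ is onto, condition 3 follows from conditions 1 and 2.

**Lemma 1.** *Given an $(L,M)$-wiring with $J\ge1$ wires and an integer $p\ge2+J(M+1)$, one can construct a MinDelay instance on $\mathcal N$ with exactly $p$ vertices in four layers, in time polynomial in $p$, $L$ and the size of the wiring. The delay of any embedding within a factor $L-1$ of optimal determines whether the wiring has a solution.*

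*Proof.* Put $B=2nL$. Create a vertex for each element of $X\cup Y$. For each wire from $u$ to $v$, create a path $u=\omega_0,\omega_1,\dots,\omega_M=v$ with new inner vertices, and set
$$\Lambda(\omega_i)=\{\gamma_a(i):a\in\Lambda(u)\}\qquad(0<i<M).$$
Give each edge of this path weight $B$, and direct it from its even-indexed end to its odd-indexed end.

The even-indexed vertices, which include $X$, form layer two. The odd-indexed vertices, which include $Y$, form layer three. Add a source with unit-weight edges to all of layer two, and a sink with unit-weight edges from all of layer three. Prescribe any two distinct nodes for them. A vertex with a list has processing delay $0$ on its list and $BL$ elsewhere. All other processing delays are zero.

So far there are at most $2+J(M+1)$ vertices. To reach exactly $p$, add dummy vertices to layer two, each with a unit-weight edge from the source and a unit-weight edge to a vertex of $Y$.

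Suppose that $f$ is a solution. Place each $u\in X\cup Y$ at $f(u)$, and place the $i$th vertex of a wire leaving $u$ at $\gamma_{f(u)}(i)$. Place the dummy vertices with the source. No processing delay is incurred. Each directed path contains at most one edge of weight $B$, and the ends of that edge are at distance at most $1$. All distances are less than $n$, so
$$\mathrm{OPT}\le B+2n=2n(L+1).$$

Conversely, suppose that $d(\mathcal E)<BL$. Then every vertex with a list is placed on its list, and the ends of every edge of weight $B$ are at distance less than $L$. On a wire from $u$ to $v$, choose $b_i\in\Lambda(u)$ with $\mathcal E(\omega_i)=\gamma_{b_i}(i)$ for $0\le i<M$. Necessarily $b_0=\mathcal E(u)$. Condition 2 gives $\varphi(b_0)=\dots=\varphi(b_{M-1})$, and condition 3 gives $\mathcal E(v)=\varphi(b_{M-1})$. Hence $\mathcal E$ restricts to a solution.

If there is no solution, it follows that $\mathrm{OPT}\ge BL=2nL^2$. Since $(L-1)\cdot2n(L+1)<2nL^2$, the two cases are distinguished. ∎

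Let $\mathcal S_L$ be the tree formed by three paths of $L$ unit edges with a common endpoint. It has $n=3L+1$ nodes.

**Theorem 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and restrict MinDelay to four-layer computation graphs.*

*(a) For every fixed $L\ge2$, no polynomial-time algorithm has ratio $L-1=(n-4)/3$ on the network $\mathcal S_L$.*

*(b) For every fixed $0<\varepsilon<1$, no polynomial-time algorithm has ratio $(p+n)^{1-\varepsilon}$ on the family of networks $\mathcal S_L$.*

*Proof.* We reduce from positive 1-in-3 SAT, which is NP-complete [10]. An instance has $\kappa$ clauses of three variables each, and asks for an assignment making exactly one variable of each clause true. We may assume that every variable occurs in some clause.

Let $a_1,a_2,a_3$ be the leaves of $\mathcal S_L$. Let $X$ be the set of clauses, each with list $\{a_1,a_2,a_3\}$. Let $Y$ be the set of variables, each with list $\{a_1,a_2\}$, where $a_1$ means true. Join each clause to its $i$th variable by a wire with the map
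$$\varphi_i(a_i)=a_1,\qquad\varphi_i(a_j)=a_2\quad(j\ne i).$$
The solutions of this wiring correspond exactly to the required assignments.

To obtain the tracks, put one token on each leaf. A move $j\to j'$ carries all tokens on $a_j$ to $a_{j'}$ in $2L$ steps, while the other tokens stay where they are. Use the following moves.

| Map | Moves |
|---|---|
| $\varphi_1$ | $3\to2$ |
| $\varphi_2$ | $1\to3$, then $2\to1$, then $3\to2$ |
| $\varphi_3$ | $1\to2$, then $3\to1$ |

Append idle steps to reach length $M=6L+1$. In each case the token starting at $a$ ends at $\varphi_i(a)$, and tokens with different images never share a leaf.

Consider two tokens with different images during a move $j\to j'$. One of them stays on the third leaf. The other remains on the path between $a_j$ and $a_{j'}$, which is at distance $L$ from that leaf. During the idle steps they occupy different leaves. Thus condition 2 holds. Each $\varphi_i$ is onto, so condition 3 holds as well.

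Lemma 1 with $p=2+3\kappa(6L+2)$ proves (a). For (b), note that $p+n\le26\kappa L$, and take $L=(52\kappa)^{\lceil1/\varepsilon\rceil}$. The reduction remains polynomial, and
$$(p+n)^{1-\varepsilon}\le26\kappa L^{1-\varepsilon}\le L/2\le L-1.\qquad∎$$

To reach a linear gap, we use few wires and long lists. A *binary constraint satisfaction problem* (binary CSP) has variables over an alphabet $\Sigma$. Each constraint specifies the allowed pairs of values for two distinct variables.

**Theorem 2.** *(a) Given a binary CSP with $\kappa\ge1$ constraints and an integer $p\ge12\kappa$, satisfiability reduces to approximating one four-layer MinDelay instance with $p$ vertices within the factor $p/(12\kappa)$. The reduction takes time polynomial in $p$ and the size of the CSP.*

*(b) Let $\rho\ge1$ be a computable rational-valued function with $\inf_p\rho(p)/p=0$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm has ratio $\rho(p)$ and running time $f(p)|I|^{O(1)}$ with $f$ computable, even on four-layer computation graphs.*

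*Proof.* (a) We may assume that every variable occurs in a constraint and that every constraint allows some pair. Let $L$ be the largest odd integer with $2+2\kappa(L+1)\le p$. Then $L\ge3$, and maximality gives
$$L-1>\frac p{2\kappa}-5\ge\frac p{12\kappa}.$$

Form a graph $H$ as follows. It has a node $(v,\alpha)$ for each variable $v$ and value $\alpha$, and a hub adjacent to all these nodes. For each constraint $R$ on variables $v,v'$ and each allowed pair $(\alpha,\alpha')$, it has a node $(R,\alpha,\alpha')$ adjacent to $(v,\alpha)$ and $(v',\alpha')$. Obtain $\mathcal N$ by replacing every edge of $H$ with a path of $L$ unit edges.

Let $X$ be the set of constraints and $Y$ the set of variables. The list of a constraint or variable consists of the nodes of $H$ that have it as first coordinate. Join each constraint $R$ to each of its two variables by a wire. The map of the wire to $v$ sends $(R,\alpha,\alpha')$ to $(v,\alpha)$, and the track follows the corresponding subdivided edge. The wire to $v'$ is defined in the same way.

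Within a wire, tracks with different images follow edges of $H$ with no common endpoint, so they are at distance at least $L$. A track ending at $(v,\alpha)$ is also at distance at least $L$ from every other node in the list of $v$. We therefore have an $(L,L)$-wiring with $2\kappa$ wires, whose solutions correspond to the satisfying assignments. Lemma 1 applies.

(b) Deciding whether a graph has a clique of size $j$ is W[1]-complete with parameter $j$ [11]. It is a binary CSP with $\kappa=\binom j2$ constraints, whose alphabet is the vertex set of the graph.

Search for the least $p$ with $\rho(p)\le p/(12\kappa)$. It exists, it is a computable function of $j$, and $p\ge12\kappa$ because $\rho\ge1$. By (a), the assumed algorithm decides the clique problem in time $f'(j)|\Sigma|^{O(1)}$ for a computable $f'$. ∎

The preceding gaps grow with the network. With deep computation graphs, two nodes already rule out every constant ratio.

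**Theorem 3.** *Unless $\mathrm P=\mathrm{NP}$, for every fixed $0<\varepsilon<1$ no polynomial-time algorithm has ratio $2^{(\log p)^{1-\varepsilon}}$, even when $\mathcal N$ is a single unit edge and $\mathtt P\equiv0$.*

*Proof.* In Label Cut we are given an undirected graph $H$, terminals $\alpha,\beta$, and a label from $\{1,\dots,q\}$ on each edge. We must find the fewest labels whose edges separate $\alpha$ from $\beta$. For every fixed $\varepsilon'>0$, it is NP-hard to approximate this number within $2^{(\log N)^{1-\varepsilon'}}$, where $N$ is the input length [12].

The vertices of $\mathcal G$ are the vertices of $H$, vertices $g_0,\dots,g_q$, a sink, and two vertices $f_u,f_v$ for each edge $f=\{u,v\}$ of $H$, with its ends ordered arbitrarily. The source is $\alpha$. The source and the sink are prescribed to different nodes. The edges are as follows.

- For each edge $f=\{u,v\}$ with label $i$, include $(f_u,f_v)$ with weight $1$. Include $(u,f_u)$ and $(v,f_v)$ with weight $q+1$, and $(g_{i-1},f_u)$ and $(f_v,g_i)$ with weight $0$.
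- Join $\beta$ to the sink with weight $q+1$.
- With weight $0$, include every $(g_{i-1},g_i)$, the edge from $g_q$ to the sink, and $(\alpha,u)$ and $(u,g_0)$ for each vertex $u\ne\alpha$ of $H$.

If an embedding separates the ends of an edge of weight $q+1$, its delay exceeds $q$, and we return all labels. Every other embedding induces an $\alpha$–$\beta$ cut of $H$, and every such cut arises in this way.

A directed path can use at most one unit-weight edge per label, and any choice of one edge per label lies on a common path. Hence the delay equals the number of labels on the cut. The optima therefore agree, and approximation ratios are preserved. Since $p$ is polynomial in $N$, taking $\varepsilon'=\varepsilon/2$ completes the proof. ∎

## IV. $\mathcal G$ is an Arbitrary DAG

Fix an integer $1\le k<p$ and put $m=\lceil p/k\rceil$, so that $2\le m\le p$. Apart from source–sink paths, all paths and connected components in this section ignore edge directions.

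**Algorithm overview.** A linear program assigns a distribution over nodes to each vertex, and an expected length to each edge. Rounding along a tree loses a factor proportional to the size of the tree, so we round on trees with fewer than $m$ vertices. Different trees can be treated independently if each distribution is concentrated, relative to the lengths of the edges leaving its tree.

We obtain this concentration by conditioning on the positions of at most $2k$ vertices. The difficulty is that conditioning changes the edge lengths, and therefore changes the trees. A potential measured against the initial lengths shows that the process nevertheless stops.

The relaxation combines the earthmover program of Chekuri et al. [13] with the lift-and-project operation of Balas, Ceria and Cornuéjols [14]. Conditioning guided by a potential is familiar from [15], and conditioning has been used for precedence-constrained scheduling in [16]. Our first choice of vertices follows the construction of density nets [17].

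### A. The Relaxation

For $D\ge0$, let $\mathcal K_D$ be the cone of nonnegative vectors $\xi=(\lambda,y,z,\tau)$ satisfying the following constraints for all $u\in\Omega$, $e=(u,v)\in\Gamma$ and $a,b\in V$:

$$
\begin{gathered}
\sum_a y_u(a)=\lambda,\qquad\sum_b z_e(a,b)=y_u(a),\qquad\sum_a z_e(a,b)=y_v(b),\\
\tau_v\ge\tau_u+\mathtt W_ex_e+\pi_v,\qquad\tau_{\rm sink}\le\lambda D.
\end{gathered}
$$

Here
$$x_e=\sum_{a,b}z_e(a,b)\,\mathtt d(a,b),\qquad\pi_v=\sum_a y_v(a)\,\mathtt P(v,a).$$
We also require $y_u$ to vanish off the prescribed node when $u$ is a source or the sink.

If $\lambda=0$, the whole vector is zero. If $\lambda=1$, we call $\xi$ a *fractional embedding*. It then satisfies

$$
\sum_{e=(u,v)\in Q}(\mathtt W_ex_e+\pi_v)\le D\tag{2}
$$

for every source–sink path $Q$. A vertex $u$ is *fixed* if $y_u$ is supported on one node.

A *history* is a sequence of at most $2k$ pairs $(u,a)\in\Omega\times V$. The program $\mathrm{LP}(D)$ has a vector $\xi^\eta\in\mathcal K_D$ for every history $\eta$, with $\lambda^\emptyset=1$. For every history with $|\eta|<2k$ and every vertex $u$, it requires

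$$
\xi^\eta=\sum_{a\in V}\xi^{\eta,(u,a)},\qquad y_u^{\eta,(u,a)}(b)=0\quad(b\ne a).\tag{3}
$$

The program has $(np)^{O(k)}$ variables and constraints. It is feasible whenever $D\ge\mathrm{OPT}$. To see this, let $\xi^\eta$ encode an optimal embedding and its completion times when $\eta$ agrees with that embedding, and let $\xi^\eta=0$ otherwise.

Given a solution, call $\xi^\eta/\lambda^\eta$ a *point of level $|\eta|$* whenever $\lambda^\eta>0$. By (3), a point $\xi$ of level less than $2k$ is a convex combination of at most $n$ points of the next level in which a chosen vertex $u$ is fixed. We call this *conditioning on $u$*, and view its outcome as a random point $\xi'$ with $\mathbb E\xi'=\xi$. By nonnegativity, a fixed vertex stays fixed in all outcomes.

For a fractional embedding, a vertex $u$ and a node $c$, define
$$g_u(c)=\sum_a y_u(a)\,\mathtt d(a,c),\qquad\sigma(u)=\min_{c\in V}g_u(c).$$
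We call $\sigma(u)$ the *spread* of $u$. It is zero if $u$ is fixed. It is a minimum of linear functions of $\xi$, so under conditioning

$$
\mathbb Ex'_e=x_e,\qquad\mathbb E\sigma'(u)\le\sigma(u).\tag{4}
$$

For $e=(u,v)$, the coupling $z_e$ and the triangle inequality give $|g_u(c)-g_v(c)|\le x_e$. Hence, for any walk $Q$ between vertices $u$ and $v$,

$$
|g_u(c)-g_v(c)|\le\sum_{e\in Q}x_e,\qquad|\sigma(u)-\sigma(v)|\le\sum_{e\in Q}x_e.\tag{5}
$$

Finally, let $\ell$ assign positive lengths to $\Gamma$. Define $r_\ell(u)$ to be the least $r$ such that, in the subgraph of edges of length at most $r$, the component of $u$ has at least $m$ vertices. Let $A_\ell(u)$ consist of the first $m$ vertices reached by breadth-first search from $u$ in that subgraph. The following properties are immediate.

**(R1)** Each $v\in A_\ell(u)$ has $r_\ell(v)\le r_\ell(u)$. It is joined to $u$ by a path of fewer than $m$ edges, each of length at most $r_\ell(u)$.

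**(R2)** The number $r_\ell(u)$ is positive, and it does not decrease when lengths increase.

### B. Algorithm Description

**Algorithm 1.**

*Step 0 (solve).* Find the least nonnegative integer $D$ for which $\mathrm{LP}(D)$ is feasible, and a solution of this program. Thus $D\le\mathrm{OPT}$. Let $x^0$ be the edge lengths of the level-zero point, and put
$$\delta=\frac1{27m\sum_{e\in\Gamma}(\mathtt W_e+1)},\qquad\ell^0_e=x^0_e+\delta.$$
Write $r^0=r_{\ell^0}$ and $A^0=A_{\ell^0}$. For any point $\xi$, define its potential by
$$\Psi(\xi)=\prod_{u\in\Omega}\left(1+\frac{\sigma(u)}{2m\,r^0(u)}\right)\ge1.$$
The denominators remain the same throughout the algorithm.

*Step 1 (initial conditioning).* Start with $S=\emptyset$ and scan the vertices in nondecreasing order of $r^0$. Add $u$ to $S$ if $A^0(u)$ is disjoint from $A^0(s)$ for all $s$ already in $S$. Condition successively on the vertices of $S$. Among all final outcomes, keep one of least potential.

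*Step 2 (adaptive conditioning).* For the current point, with edge lengths $x$, put $\ell=\ell^0+x$. If some vertex $u$ has $\sigma(u)>5m\,r_\ell(u)$, condition on $u$, keep an outcome of least potential, and repeat this step with the new lengths.

*Step 3 (round).* Use the final point and the final $\ell$. Call an edge $e$ with ends $u,v$ *short* if $\ell_e<\min\{r_\ell(u),r_\ell(v)\}$. The *clusters* are the components of the graph formed by all vertices and the short edges.

For each cluster $C$, choose a minimum spanning tree $F_C$ of its short edges with respect to $\ell$. Choose a root $u_C\in C$ and a node $c_C$ with $g_{u_C}(c_C)=\sigma(u_C)$. Put $r_C=r_\ell(u_C)$. Using (F1), choose $\mathcal E$ on $C$, respecting prescribed nodes, to minimize

$$
Z_C=\frac{\mathtt d(\mathcal E(u_C),c_C)}{r_C}
+\sum_{e=(u,v)\in F_C}\frac{\mathtt d(\mathcal E(u),\mathcal E(v))}{\ell_e}
+\sum_{u\in C}\frac{\mathtt P(u,\mathcal E(u))}{\pi_u+\delta}.
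$$

Return $\mathcal E$.

### C. Analysis of Algorithm 1

**Theorem 4.** *Algorithm 1 has ratio $52\lceil p/k\rceil$. Consequently, for every integer $k\ge1$, MinDelay has a deterministic algorithm with ratio $\max\{1,p/k\}$ and running time $(np)^{O(k)}|I|^{O(1)}$.*

We first show that the $2k$ available levels suffice, and then bound the loss in rounding.

**Lemma 2.** *Step 1 uses at most $k$ levels and ends with $\Psi\le2^p$.*

*Proof.* The sets $A^0(s)$ for $s\in S$ are disjoint and have $m$ elements each. Hence $|S|\le p/m\le k$.

For every vertex $u$ there is an $s\in S$, possibly $u$ itself, such that $r^0(s)\le r^0(u)$ and $A^0(s)$ meets $A^0(u)$. By (R1), some walk $Q$ from $u$ to $s$ has at most $2m$ edges, each with $x^0_e\le\ell^0_e\le r^0(u)$.

In every final outcome $\xi'$, the vertex $s$ is fixed. By (5) and (4),
$$\mathbb E\sigma'(u)\le\mathbb E\sum_{e\in Q}x'_e=\sum_{e\in Q}x^0_e\le2m\,r^0(u).$$
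Each factor of $\Psi(\xi')$ therefore has expectation at most $2$. Jensen's inequality gives $\mathbb E\log_2\Psi(\xi')\le p$, so some outcome has potential at most $2^p$. ∎

**Lemma 3.** *Each conditioning in Step 2 divides $\Psi$ by at least $2^m$. Step 2 stops after at most $k$ conditionings.*

*Proof.* Suppose that we condition on $u$. Put $r=r_\ell(u)$ and $A=A_\ell(u)$, using the lengths before conditioning.

Fix $v\in A$. Since $\ell^0\le\ell$, properties (R1) and (R2) give $r^0(v)\le r_\ell(v)\le r$. Thus $\theta:=r/r^0(v)\ge1$. By (R1) there is also a path $Q$ from $u$ to $v$ with
$$\sum_{e\in Q}x_e\le\sum_{e\in Q}\ell_e\le mr.$$

Before conditioning, (5) gives $\sigma(v)>5mr-mr=4mr$. The factor of $v$ in $\Psi$ is therefore greater than $1+2\theta$.

After conditioning, $u$ is fixed, so (5) and (4) give $\mathbb E\sigma'(v)\le mr$. The expected factor of $v$ is then at most
$$1+\frac\theta2\le\frac{1+2\theta}2.$$

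Thus the expected factor of each of the $m$ vertices of $A$ is at most half its previous value. By (4), the expected factor of any other vertex is at most its previous value. Applying Jensen's inequality to each factor separately yields
$$\mathbb E\log_2\Psi(\xi')\le\log_2\Psi(\xi)-m.$$
The chosen outcome is at least this good.

If $k$ such conditionings take place, Lemma 2 gives $\Psi\le2^{p-km}\le1$. All spreads are then zero, and the step stops. In particular, no point of level $2k$ is ever conditioned. ∎

**Lemma 4.** *For every edge $e=(u,v)$ and every vertex $u'$, the embedding returned in Step 3 satisfies*
$$\mathtt d(\mathcal E(u),\mathcal E(v))\le26m\,\ell_e,\qquad\mathtt P(u',\mathcal E(u'))\le7m(\pi_{u'}+\delta).$$

*Proof.* We begin with the structure of the clusters. Suppose that an edge $e$ with ends $u,v$ has $\ell_e<r_\ell(u)$. At every threshold $r\ge\ell_e$, the vertices $u$ and $v$ lie in the same component. At threshold $\ell_e$, this component has fewer than $m$ vertices. Hence $r_\ell(v)=r_\ell(u)$, and $e$ is short. This has three consequences.

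- On a cluster $C$, the function $r_\ell$ is constantly $r_C$.
- The short edges of $C$ have length less than $r_C$. Hence $|C|<m$, by the definition of $r_\ell$.
- An edge $e$ with ends $u,v$ that is not short has $\ell_e\ge\max\{r_\ell(u),r_\ell(v)\}$.

Next we bound $Z_C$. Sample the position of $u_C$ from $y_{u_C}$. Moving away from the root along $F_C$, sample each child from the conditional distribution given by $z_e$ and its parent's position. Every vertex then has marginal $y_u$, and every tree edge has joint marginal $z_e$. In particular, prescribed nodes are respected.

When Step 2 stops, $\sigma(u_C)\le5m\,r_C$. Also $x_e\le\ell_e$ on every edge. The expected value of $Z_C$ under this sampling is therefore at most $5m+m+m$. The minimizing assignment has $Z_C\le7m$, which proves the bound on processing delays.

Let $e=(u,v)$ be a short edge in $C$. By (F2), every edge $f$ on the $F_C$-path between $u$ and $v$ has $\ell_f\le\ell_e$. The triangle inequality along this path gives
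$$\mathtt d(\mathcal E(u),\mathcal E(v))\le\ell_eZ_C\le7m\,\ell_e.$$

For the remaining edges, consider any $u\in C$ and its tree path to $u_C$. This path has at most $m-1$ edges, each of length less than $r_C$. The triangle inequality and (5) give, respectively,

$$
\mathtt d(\mathcal E(u),c_C)\le r_CZ_C\le7m\,r_C,\qquad g_u(c_C)\le(6m-1)\,r_C.\tag{6}
$$

Now let $e=(u,v)$ be an edge that is not short, with $u\in C$ and $v\in C'$. The two clusters may coincide. We have $r_C,r_{C'}\le\ell_e$. Average the triangle inequality over $y_u$, and then use (5) and (6):
$$
\mathtt d(c_C,c_{C'})\le g_u(c_C)+g_u(c_{C'})\le g_u(c_C)+x_e+g_v(c_{C'})\le12m\,\ell_e.
$$
Together with the first bound in (6), applied at both ends, this gives
$$\mathtt d(\mathcal E(u),\mathcal E(v))\le(7m+12m+7m)\,\ell_e=26m\,\ell_e.\qquad∎$$

*Proof of Theorem 4.* Both the level-zero point and the final point satisfy (2), and $\ell_e=x^0_e+x_e+\delta$. By Lemma 4, the sum in (1) along any source–sink path $Q$ is at most
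$$
26m\sum_{e=(u,v)\in Q}\big[\mathtt W_e(x^0_e+x_e+\delta)+\pi_v+\delta\big]\le52mD+\frac{26}{27}.
$$
The delay and $52mD$ are integers. Hence $d(\mathcal E)\le52mD\le52m\,\mathrm{OPT}$, including when $\mathrm{OPT}=0$.

Step 0 is a binary search between $0$ and the delay of an arbitrary embedding, and it solves polynomially many programs of dimension $(np)^{O(k)}$. Step 1 compares at most $n^k$ outcomes. Step 2 compares at most $n$ outcomes in each of at most $k$ rounds. Step 3 is a dynamic program on trees. All quantities are rational, with encoding length polynomial in that of the linear program. The total time is $(np)^{O(k)}|I|^{O(1)}$.

For the second assertion, enumerate all embeddings if $p\le104k$. Otherwise run Algorithm 1 with parameter $104k$, which gives the ratio $52\lceil p/(104k)\rceil\le p/k$. ∎

**Corollary 1 (approximation threshold).** *Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $\rho\ge1$ be a computable rational-valued function. MinDelay has a polynomial-time algorithm with ratio $\rho(p)$ if and only if $\inf_p\rho(p)/p>0$. The same holds when the problem is restricted to four-layer computation graphs.*

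*Proof.* If the infimum is positive, apply Theorem 4 with a fixed $k$ such that $1/k$ is at most the infimum. Otherwise apply Theorem 2(b). ∎

## V. $\mathcal G$ is a Bounded Depth Graph

The *depth* of $\mathcal G$ is the largest number of edges on a directed path. For shallow graphs there is a guarantee that does not depend on $p$.

**Theorem 5.** *If $\mathcal G$ has depth $h$, MinDelay has a polynomial-time algorithm with ratio $hn$.*

*Proof.* Let $F$ be a maximum spanning tree of $\mathcal G$ with respect to $\mathtt W$. Using (F1), find an embedding $\mathcal E$ minimizing
$$
\beta=\max\Big\{\max_{e=(u,v)\in F}\mathtt W_e\,\mathtt d(\mathcal E(u),\mathcal E(v)),\ \max_{u\in\Omega}\mathtt P(u,\mathcal E(u))\Big\}.
$$
Every edge and every vertex lies on a source–sink path, so $\beta\le\mathrm{OPT}$.

Consider an edge $e=(u,v)$ with $\mathtt W_e>0$. By (F2), applied to $-\mathtt W$, all edges on the $F$-path from $u$ to $v$ have weight at least $\mathtt W_e$. The image of this path is a sequence of nodes in which consecutive terms are at distance at most $\beta/\mathtt W_e$. Removing the portions between repeated nodes leaves at most $n-1$ steps. Hence
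$$\mathtt W_e\,\mathtt d(\mathcal E(u),\mathcal E(v))\le(n-1)\beta,$$
and this is trivial when $\mathtt W_e=0$. Each summand of (1) is at most $n\beta$, and a path has at most $h$ summands. ∎

For four layers, Theorem 5 gives the ratio $3n$. By Theorem 1(a), this is within a constant factor of the best possible dependence on $n$, unless $\mathrm P=\mathrm{NP}$. Under the same assumption, Theorem 3 shows that no ratio depending only on $n$ is attainable at unrestricted depth.

## VI. $\mathcal G$ is a Bounded Treewidth Graph

The layers in our hard instances are wide. When they are narrow, and more generally when the treewidth is bounded, we can discretize time as in [4], [5].

**Theorem 6.** *Fix $w$. If $\mathcal G$ has treewidth at most $w$, then for every $0<\varepsilon\le1$ an embedding of delay at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $(np/\varepsilon)^{O(w)}|I|^{O(1)}$.*

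*Proof.* Theorem 4 with $k=1$ gives an embedding of delay $U$, where $\mathrm{OPT}\le U\le p\,\mathrm{OPT}$. If $U=0$, return it. Otherwise put $\Delta=\varepsilon U/p^2$.

For each integer $0\le\theta\le p^2/\varepsilon$, form a binary CSP. Vertex $u$ takes a value $(\mathcal E(u),\tau_u)\in V\times\{0,\dots,\theta\}$, respecting prescribed nodes. Each edge $e=(u,v)$ imposes the constraint
$$
\tau_v\ge\tau_u+\left\lfloor\frac{\mathtt W_e\,\mathtt d(\mathcal E(u),\mathcal E(v))+\mathtt P(v,\mathcal E(v))}{\Delta}\right\rfloor.
$$
The constraint graph is $\mathcal G$. A binary CSP of treewidth $w$ over an alphabet $\Sigma$ can be solved in time $|\Sigma|^{O(w)}$ times a polynomial in its size [18]. For fixed $w$, the required tree decomposition can be found in linear time [19].

An optimal embedding shows that the CSP is satisfiable for $\theta=\lfloor\mathrm{OPT}/\Delta\rfloor\le p^2/\varepsilon$. Return the embedding obtained for the least satisfiable $\theta$. Rounding loses less than $\Delta$ on each edge, so its delay is at most
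$$\Delta(\theta+p)\le\mathrm{OPT}+\varepsilon U/p\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

A layered graph of width $w$ has treewidth at most $2w-1$. For fixed width, Theorem 6 therefore replaces the factor $w^2$ stated in [1] with $1+\varepsilon$.

## VII. Discussion

### A. The exponent of the running time

Theorem 4 attains the ratio $p/k$ with exponent $O(k)$. By Theorem 2(a), an algorithm with this ratio also solves binary CSPs with $\lfloor k/12\rfloor$ constraints, for $k\ge12$. An exponent $o(k)$ would therefore give an exponent sublinear in the number of constraints for binary CSP. The familiar lower bound for that problem [20] assumes the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [21]). None of our theorems uses that hypothesis, and we leave the optimal exponent open.

### B. Restricted instances

The instances in Theorems 1 and 2 use both unequal weights $\mathtt W$ and node-dependent processing delays. We have not determined the threshold when only one of these features is allowed. For a fixed two-node network, a gap remains between Theorem 3 and the linear upper bound. Finally, our algorithms concern the delay (1), and their guarantees do not account for queueing at links or nodes.

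## References

[1] P. Vyavahare, N. Limaye and D. Manjunath, "Optimal embedding of functions for in-network computation: Complexity analysis and algorithms," arXiv:1401.2518, 2014.

[2] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, 2002.

[3] M. Ait Aba, A. Munier Kordon and G. Pallez, "Scheduling on two unbounded resources with communication costs," *Euro-Par*, 2019.

[4] Y.-H. Kao, B. Krishnamachari, M.-R. Ra and F. Bai, "Hermes: Latency optimal task assignment for resource-constrained mobile computing," *IEEE INFOCOM*, 2015.

[5] M. Maack, F. Meyer auf der Heide and S. Pukrop, "Server cloud scheduling," arXiv:2108.02109.

[6] S. Davies, J. Kulkarni, T. Rothvoss, S. Sandeep, J. Tarnawski and Y. Zhang, "On the hardness of scheduling with non-uniform communication delays," *SODA*, 2022.

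[7] S. Haney, M. Liaee, B. M. Maggs, D. Panigrahi, R. Rajaraman and R. Sundaram, "Retracting graphs to cycles," *ICALP*, 2019; arXiv:1904.11946, Appendix E.

[8] S. H. Bokhari, "A shortest tree algorithm for optimal assignments across space and time in a distributed processor system," *IEEE Trans. Software Eng.*, vol. 7, 1981.

[9] T. Feder and P. Hell, "List homomorphisms to reflexive graphs," *J. Combin. Theory Ser. B*, vol. 72, 1998.

[10] T. J. Schaefer, "The complexity of satisfiability problems," *STOC*, 1978.

[11] R. G. Downey and M. R. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]," *Theoret. Comput. Sci.*, vol. 141, 1995.

[12] P. Zhang, J.-Y. Cai, L. Tang and W. Zhao, "Approximation and hardness results for label cut and related problems," *J. Comb. Optim.*, vol. 21, 2011.

[13] C. Chekuri, S. Khanna, J. Naor and L. Zosin, "A linear programming formulation and approximation algorithms for the metric labeling problem," *SIAM J. Discrete Math.*, vol. 18, 2004.

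[14] E. Balas, S. Ceria and G. Cornuéjols, "A lift-and-project cutting plane algorithm for mixed 0–1 programs," *Math. Programming*, vol. 58, 1993.

[15] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *FOCS*, 2011.

[16] E. Levey and T. Rothvoss, "A $(1+\varepsilon)$-approximation for makespan scheduling with precedence constraints using LP hierarchies," *STOC*, 2016.

[17] T.-H. H. Chan, M. Dinitz and A. Gupta, "Spanners with slack," *ESA*, 2006.

[18] E. C. Freuder, "Complexity of K-tree structured constraint satisfaction problems," *AAAI*, 1990.

[19] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM J. Comput.*, vol. 25, 1996.

[20] D. Marx, "Can you beat treewidth?" *Theory of Computing*, vol. 6, 2010.

[21] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, "ETH is dead, long live SH," arXiv:2611.02650, 2026.
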